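# Universal Linear Periodic Low-Gain Integral Controllers for Stable Lipschitz Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which globally Lipschitz, globally exponentially stable plants can be driven to a zero-error equilibrium, globally and exponentially, by a finite-gain integral controller. The necessary and sufficient condition is that the equilibrium input-to-error map has a zero and grows at least linearly with the distance from it, uniformly in the constant disturbance. No monotonicity, contraction, differentiability or sign information is needed. Whenever the condition holds, a *linear* controller suffices, namely a low-gain integrator preceded by a periodic filter. One such controller serves all plants with given input and output dimensions and given Lipschitz and growth constants of this map; only its scalar gain depends on the plant dynamics. In particular, Davison's rank condition, imposed uniformly, is sufficient for square plants in this class. We also treat input saturation, and obtain one linear time-varying controller that achieves asymptotic regulation without knowing any of the constants.

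**Index Terms.** Integral control, nonlinear systems, output regulation, periodic control, singular perturbation.

## I. Introduction

An integral loop is often added to a plant that is already stable but whose dynamics are poorly known. The designer must then work from steady-state information, and would like to know how much of it is needed.

For stable LTI plants the answer is classical. Let $G(0)$ be the DC gain from the input $u$ to the error $e$. The controller
$$\dot\eta=-\varepsilon e,\qquad u=K\eta$$
is stabilizing for small $\varepsilon>0$ if $-G(0)K$ is Hurwitz, and such a $K$ exists exactly when $G(0)$ has full row rank [1], [2]. The rank condition is also necessary for tracking all constant references. Thus, whenever regulation is possible at all, a linear low-gain controller achieves it.

For a nonlinear plant with constant disturbance $w$, the role of the DC gain is played by the equilibrium input-to-error map $\pi(u,w)$. Desoer and Lin [3] required this map to be strongly monotone. Simpson-Porco [4], whose paper is our starting point, asked when low-gain integral feedback applies to a multivariable nonlinear plant. He showed that with $u=k(\eta)$ it is enough for $\eta\mapsto-\pi(k(\eta),w)$ to be infinitesimally contracting. Later work treats input constraints [5], [6], global designs by forwarding [7] and neural network models [8], again under monotonicity or contraction hypotheses. The difficulties caused by a DC gain that becomes singular are discussed in [9].

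Monotonicity and contraction are only sufficient, and they presuppose that the designer knows in which direction to move the input. To our knowledge, no nonlinear counterpart of the LTI equivalence has been available.

*Contributions.* We prove such a counterpart for globally Lipschitz, globally exponentially stable plants. Section III shows that global exponential regulation by any finite-gain integral controller, however nonlinear, forces the error bound
$$|\pi(u,w)|\ge\sigma|u-\bar u(w)|,\qquad \pi(\bar u(w),w)=0 .$$
Conversely, this bound suffices for regulation by a linear periodic low-gain controller. The bound allows the DC gain to be singular, to reverse its sign, or not to exist, and it allows $|\pi|$ to have spurious local minima.

Section IV constructs the controller from four numbers: the input and output dimensions, $\sigma$, and a Lipschitz constant $L$ of $\pi$. Its order depends only on the dimensions. For fixed dimensions, its number of switchings per period is polynomial in $L/\sigma$. This number is large, and we do not propose the construction as a practical tuning rule.

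One would expect a nonlinear controller to succeed under the error bound, since it can search a grid and keep the best point, as in sampled-data extremum seeking [10]. The content of the theorem is that linear feedback does the same, although it cannot compare, normalize or multiply its measurements.

The closest idea is due to Miller [11], [12]. For *linear* plants, he probes with signals proportional to measured data, so that the plant multiplies them by its own parameters, and then uses polynomial approximation. Periodic control of uncertain linear plants goes back at least to [13]. We also use the standard device of differentiating a smoothed function through its values [14], and a register formalism resembling that of [15]. The new step is to handle an unknown nonsmooth map at all amplitudes. We show that its curvature reveals the direction of the error up to sign, which is enough to emulate a global search. When there is too little curvature, Davison's pseudoinverse gain works instead.

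### A. Notation

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix or array, so that $|Xv|\le|X||v|$. The standard basis of $\mathbb R^m$ is $b_1,\dots,b_m$. The Jacobian of $\varphi$ is $D\varphi$, and $G^\dagger$ is the pseudoinverse of $G$.

## II. Problem Setup and Assumptions

The plant is
$$\dot x=f(x,u,w),\qquad e=h(x,u,w),\tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $e\in\mathbb R^p$. The constant $w\in\mathcal W$ collects references, disturbances and parameters. We use a global version of the standing assumptions of [4], without differentiability.

**Assumption II.1 (Plant).** There are $\ell,\lambda>0$ and $M\ge1$ such that, for every $w\in\mathcal W$:

- (A1) $f$ and $h$ are $\ell$-Lipschitz in $x$ and in $u$;
- (A2) there is an $\ell$-Lipschitz map $\pi_x(\cdot,w)$ with $f(\pi_x(u,w),u,w)=0$ for all $u$;
- (A3) for constant $u$, all solutions satisfy $|x(t)-\pi_x(u,w)|\le M\exp(-\lambda t)\,|x(0)-\pi_x(u,w)|$.

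The *equilibrium input-to-error map* is $\pi(u,w)=h(\pi_x(u,w),u,w)$. It is Lipschitz in $u$, uniformly in $w$, and $L$ denotes a Lipschitz constant for it.

For the necessity statement we allow a wide class of controllers.

**Definition II.2 (Integral Controller; Regulation).** An *integral controller* is any causal rule that, from an arbitrary $u(0)$, produces a locally absolutely continuous input with
$$|\dot u(t)|\le\gamma\sup_{0\le s\le t}|e(s)|\tag{2}$$
for some finite gain $\gamma$. It may be nonlinear and time-varying, and may depend on the plant.

It *regulates* the plant if, for each $w\in\mathcal W$, there is $\bar u$ with $\pi(\bar u,w)=0$ such that, with $\bar x=\pi_x(\bar u,w)$ and for all $x(0),u(0)$,
$$|x(t)-\bar x|+|u(t)-\bar u|\le M_c\exp(-\lambda_ct)\big(|x(0)-\bar x|+|u(0)-\bar u|\big).\tag{3}$$
The constants $\gamma,M_c,\lambda_c>0$ must not depend on $w$.

A Lipschitz map $u=k(\eta)$, as in [4], can be absorbed into the plant by regarding $\eta$ as the input. Since we ask for convergence to a single equilibrium, redundant actuators are to be coordinated in this way.

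For the sufficiency statement we use only *linear periodic controllers*
$$\dot z=\varepsilon\big[A(\varepsilon t)z+B(\varepsilon t)e\big],\qquad \dot u=\varepsilon\,C(\varepsilon t)z,\qquad z\in\mathbb R^\nu.\tag{4}$$
Here $A,B,C$ are constant between consecutive integers and have an integer period $N$. The filter $dz/d\tau=A(\tau)z$ is required to be exponentially stable. With $z(0)=0$, the controller (4) therefore satisfies (2).

## III. A Necessary and Sufficient Condition for Low-Gain Integral Control

For $0<\sigma\le L$, let $\mathcal F(\sigma,L)$ be the set of $L$-Lipschitz maps $\varphi:\mathbb R^m\to\mathbb R^p$ for which there is a point $\bar u$ with
$$\varphi(\bar u)=0,\qquad|\varphi(u)|\ge\sigma|u-\bar u|\quad\text{for all }u.\tag{5}$$
We write $\kappa=L/\sigma\ge1$.

**Theorem III.1 (Universal Linear Low-Gain Control).** Under Assumption II.1, the following are equivalent:

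1. Some integral controller regulates the plant.
2. There is $\sigma>0$ such that $\pi(\cdot,w)\in\mathcal F(\sigma,L)$ for all $w\in\mathcal W$.
3. Some linear periodic controller (4) regulates the plant for all sufficiently small $\varepsilon>0$.

Moreover, $(A,B,C)$ can be chosen to depend only on $(m,p,\sigma,L)$, with the following properties.

(a) The order $\nu$ depends only on $(m,p)$, and $N\le(2\kappa)^{c(m,p)}$.

(b) There are $\varepsilon^\star,c_0>0$, depending only on $(m,p,\sigma,L,\ell,M,\lambda)$, such that the following holds for every plant satisfying Assumption II.1 and statement 2 with these constants. For all $w\in\mathcal W$, all $\varepsilon\in(0,\varepsilon^\star)$ and all initial states, $\zeta=(x-\bar x,u-\bar u,z)$ satisfies
$$|\zeta(t)|\le c_0\,2^{-\varepsilon t/N}|\zeta(0)|.\tag{6}$$

(c) If in addition $z(0)=0$ and $x(0)=\pi_x(u(0),w)$, then
$$|u(t)-\bar u|\le5\kappa\,2^{-\lfloor\varepsilon t/N\rfloor}|u(0)-\bar u|.$$

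We first compare statement 2 with the known conditions. Suppose that $m=p$, that $\pi$ is continuously differentiable in $u$, and that
$$\sigma_{\min}\Big(\frac{\partial\pi}{\partial u}(u,w)\Big)\ge\sigma\quad\text{for all }u,w.\tag{7}$$
Hadamard's global inverse theorem says that a $C^1$ self-map of $\mathbb R^p$ whose Jacobian has a uniformly bounded inverse is a diffeomorphism. The inverse of $\pi(\cdot,w)$ is then $\sigma^{-1}$-Lipschitz, so statement 2 holds. Thus the uniform version (7) of Davison's rank condition is sufficient.

For pure tracking, where $\pi(u,w)=\pi_1(u)-w$ and $\mathcal W=\mathbb R^p$, condition (7) is also necessary, because every $u$ is the zero for some $w$.

If a matrix measure of $-J$ is at most $-\rho<0$, then $\|Jv\|\ge\rho\|v\|$ in the underlying norm. Hence the global forms of the conditions in [3] and [4] imply (7) for $\pi(k(\cdot),w)$. The converse fails, whatever $k$ is chosen.

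**Example III.2 (Beyond Contraction).** Take $\dot x=-x+\pi(u,w)$ and $e=x$.

(i) Let $m=p=2$ and $\mathcal W=\mathbb R^2$. Let $\pi(u,w)$ be $u-w$ rotated through an angle that depends smoothly on $|u-w|$, and equals $0^\circ$ for $|u-w|\le1$ and $180^\circ$ for $|u-w|\ge2$. The Jacobian is bounded and has determinant one, so (7) holds. For any $k$ and $\eta$, the Jacobian of $-\pi(k(\eta),w)$ takes both values $\pm Dk(\eta)$ as $w$ varies. These cannot both be Hurwitz, so global contraction fails for every $k$ and every norm.

(ii) Let $p=1$ and $\pi(u,w)=|u-w|$ with $w\in\mathbb R^m$. Then (5) holds with $\sigma=L=1$. A linear controller therefore steers $u$ exponentially to an unknown target from filtered measurements of its distance alone. $\square$

The proof of Theorem III.1 rests on a result about root finding. Consider a point $u\in\mathbb R^m$, real registers $z_1,\dots,z_\nu$, and instructions of four types:
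$$
\begin{aligned}
&\text{(I1)}\ \ z_i\leftarrow z_i+a z_j\ \ (j\ne i), &\qquad&\text{(I2)}\ \ z_i\leftarrow z_i+a\varphi_j(u),\\
&\text{(I3)}\ \ u_j\leftarrow u_j+a z_i, &&\text{(I4)}\ \ z_i\leftarrow0 .
\end{aligned}
$$
A *routine* is a finite list of such instructions. Its indices and real coefficients $a$ are fixed in advance, independently of $\varphi$.

**Theorem III.3 (Linear Root Finding).** Given $m,p,\sigma,L$, there is a routine with $\nu(m,p)$ registers and $N\le(2\kappa)^{c(m,p)}$ instructions, which begins and ends by clearing all registers, with the following property. For every $\varphi\in\mathcal F(\sigma,L)$ and every initial point $u^0$, the final point $u^+$ satisfies
$$|u^+-\bar u|\le\tfrac14|u^0-\bar u|,\tag{8}$$
and $|u-u^0|\le3|\varphi(u^0)|/\sigma$ throughout.

This theorem is proved in Section IV.

*Proof of Theorem III.1.* Statement 3 implies statement 1 by definition. We fix $w$ and omit it from the notation. No constant below depends on it.

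*Step #1 — Necessity.* Assume statement 1. Start from any $u^0$ and from $x^0=\pi_x(u^0)$, and let
$$\Delta(t)=\sup_{s\le t}\big(|x(s)-x^0|+|u(s)-u^0|\big).$$
By (A1) and (A2), $|\dot x|\le\ell\Delta$ and $|e|\le|\pi(u^0)|+\ell\Delta$. From (2) and Grönwall's inequality,
$$\Delta(T)\le\gamma T\exp\big((1+\gamma)\ell T\big)\,|\pi(u^0)|.$$
Choose $T$ with $M_c(1+\ell)\exp(-\lambda_cT)\le\frac12$. Then (3) gives $|u(T)-\bar u|\le\frac12|u^0-\bar u|$, so $|u^0-\bar u|\le2\Delta(T)$. This proves statement 2.

*Step #2 — The Controller and the Reduced Dynamics.* Now assume statement 2, and take the routine of Theorem III.3. Assign to each instruction one unit of the slow time $\tau=\varepsilon t$. During that unit, hold all controller variables constant except one. According to the type of the instruction, that variable obeys
$$\frac{dz_i}{d\tau}=az_j,\qquad\frac{dz_i}{d\tau}=ae_j,\qquad\frac{du_j}{d\tau}=az_i,\qquad\text{or}\qquad\frac{dz_i}{d\tau}=(\ln\theta)z_i,$$
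where $\theta\in(0,1)$. Periodic repetition defines $(A,B,C)$.

Put $y=(u-\bar u,z)$ and $\|y\|=|u-\bar u|+|z|$. Let $y_{\rm r}(\tau)=(u_{\rm r}-\bar u,z_{\rm r})$ solve the *reduced dynamics*, in which $e$ is replaced by $\pi(u)$. These dynamics execute (I1)–(I3) exactly and replace (I4) by $z_i\leftarrow\theta z_i$.

Each instruction is a Lipschitz map of $y$ that fixes $0$, and the modification of (I4) changes its value by at most $\theta\|y\|$. By induction, at the times $\tau=0,\dots,N$ the reduced solution is within $c\theta\|y_{\rm r}(0)\|$ of the state of the routine. Here $c$ depends only on the routine and on $L$. Choose $\theta$ with $c\theta\le\frac18$. Since $u_{\rm r}$ is affine between integer times,
$$\|y_{\rm r}(N)\|\le\tfrac38\|y_{\rm r}(0)\|,\qquad\max_{0\le\tau\le N}|u_{\rm r}(\tau)-\bar u|\le\big(3\kappa+\tfrac98\big)\|y_{\rm r}(0)\|.\tag{9}$$
The routine ends by clearing all registers, so the monodromy matrix of the filter is $O(\theta)$. Decreasing $\theta$ makes the filter exponentially stable. This proves (a).

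*Step #3 — The Lag of the Plant.* Let $\xi=x-\pi_x(u)$. We claim that there are $c,\alpha>0$, depending only on $\ell,M,\lambda$, such that
$$|\xi(t)|\le c\exp(-\alpha t)|\xi(0)|+c\,v,\qquad v=\operatorname*{ess\,sup}_{[0,t]}|\dot u|.\tag{10}$$
Choose $T_0$ with $M\exp(-\lambda T_0)\le\frac12$. On a subinterval $[t_0,t_1]$ of $[0,t]$ of length at most $T_0$, the input moves by at most $T_0v$. By Grönwall's inequality, $x$ stays within $\ell T_0^2\exp(\ell T_0)v$ of the solution from $x(t_0)$ with input frozen at $u(t_0)$. Hence (A2) and (A3) give
$$|\xi(t_1)|\le M\exp\big(-\lambda(t_1-t_0)\big)|\xi(t_0)|+cv.$$
Iterating over intervals of length $T_0$ proves (10).

*Step #4 — One Period of the Closed Loop.* In this step the constants depend only on the data listed in (b). Let $Y(t)$ and $\Xi(t)$ be the maxima of $\|y\|$ and $|\xi|$ on $[0,t]$, and write $y_0,\xi_0$ for the initial values.

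We have $|e-\pi(u)|\le\ell|\xi|$ and $|\pi(u)|\le L\|y\|$, so $\|\dot y\|\le c\varepsilon(Y+\Xi)$. For small $\varepsilon$, (10) then gives $\Xi\le c(|\xi_0|+\varepsilon Y)$. Grönwall's inequality on $[0,N/\varepsilon]$ yields
$$Y(N/\varepsilon)\le c\big(\|y_0\|+|\xi_0|\big),\qquad\Xi(N/\varepsilon)\le c\big(|\xi_0|+\varepsilon\|y_0\|\big).\tag{11}$$

The equation for $y$ differs from the reduced dynamics by a term of size at most $c\varepsilon\Xi$. Apply Grönwall's inequality to the difference of the two solutions from $y_0$, and apply (10) once more, using $\exp(-\alpha N/\varepsilon)\le\varepsilon/(\alpha N)$. We obtain $c_1\ge1$ such that, for $0\le t\le N/\varepsilon$,
$$\|y(t)-y_{\rm r}(\varepsilon t)\|\le c_1\big(|\xi_0|+\varepsilon\|y_0\|\big),\qquad|\xi(N/\varepsilon)|\le c_1\varepsilon\big(\|y_0\|+|\xi_0|\big).\tag{12}$$

Let $V=\|y\|+4c_1|\xi|$, and take $\varepsilon$ so small that also $(c_1+4c_1^2)\varepsilon\le\frac18$. By (9) and (12),
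$$V(N/\varepsilon)\le\big(\tfrac38+c_1\varepsilon+4c_1^2\varepsilon\big)\|y_0\|+\big(c_1+4c_1^2\varepsilon\big)|\xi_0|\le\tfrac12V(0).\tag{13}$$
The same estimates hold on every period. Since $V$ is equivalent to $|\zeta|$, (11) and (13) prove (b) and statement 3.

Finally, (9) and (12) show that during each period $|u-\bar u|$ is at most $5\kappa$ times the value of $V$ at its start. In case (c) we have $V(0)=|u(0)-\bar u|$, which completes the proof. $\square$

**Remark III.4 (Structure of the Controller).** A universal controller needs both the time variation and the filter. Consider the scalar plants $e=u$ and $e=-u$. For constant $A,B,C$, the closed-loop matrices
$$\varepsilon\begin{bmatrix}0&C\\ \pm B&A\end{bmatrix}$$
have opposite determinants and cannot both be Hurwitz. This is the sign obstruction of [2]. For an unfiltered law $\dot u=-K(t)e$, the two transition factors are reciprocal and cannot both decay.

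### A. Application to Plants with Input Saturation

Theorem III.1 allows more errors than inputs. The usual anti-windup signal can therefore be treated as an additional error. Let $\mathcal U\subseteq\mathbb R^m$ be closed and convex, and let $\operatorname{sat}$ be the projection onto $\mathcal U$.

**Corollary III.5 (Input Constraints).** Suppose that Assumption II.1 and the bound (5) for $\pi(\cdot,w)$ hold for inputs in $\mathcal U$, uniformly in $w$, with $\bar u(w)\in\mathcal U$. Set $u=\operatorname{sat}(\eta)$. Then a controller (4) with output $\eta$, driven by $(e,\eta-\operatorname{sat}(\eta))$, achieves global exponential regulation for small $\varepsilon$.

If $\mathcal U$ and $\mathcal W$ are compact and $\pi$ and $\partial\pi/\partial u$ are jointly continuous, the required bound follows from two conditions: for each $w$, the map $\pi(\cdot,w)$ has exactly one zero in $\mathcal U$, and $\partial\pi/\partial u$ has full column rank at that zero.

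*Proof.* The augmented plant satisfies Assumption II.1. Its equilibrium map vanishes at $\bar u$, and
$$|\eta-\bar u|\le|\eta-\operatorname{sat}(\eta)|+\sigma^{-1}|\pi(\operatorname{sat}(\eta),w)|.$$
Hence Theorem III.1 applies.

For the second claim, suppose that $|\pi(u_j,w_j)|/|u_j-\bar u(w_j)|\to0$. Along a subsequence, $w_j\to w$ and both $u_j$ and $\bar u(w_j)$ converge. Both limits are zeros of $\pi(\cdot,w)$, so both equal $\bar u(w)$. Then $\pi(u_j,w_j)=J_j(u_j-\bar u(w_j))$, where the averaged Jacobians $J_j$ converge to an injective matrix. This is a contradiction. $\square$

On a compact operating range, a unique and nondegenerate steady-state solution is thus enough. Nothing is required of the DC gain elsewhere.

### B. Unknown Constants and Varying Disturbances

**Corollary III.6 (No Tuning).** For each $(m,p)$ there is one linear time-varying controller
$$\dot z=A(t)z+B(t)e,\qquad\dot u=C(t)z,$$
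with bounded coefficients and the following property. For every plant satisfying Assumption II.1 and statement 2 of Theorem III.1, whatever its constants, $\zeta(t)\to0$ and $e(t)\to0$ for all $w\in\mathcal W$ and all initial states.

*Proof.* Let class $j$ consist of the plants with $\ell,M,\lambda^{-1},L,\sigma^{-1}\le j$. Theorem III.1 gives one controller of order $\nu(m,p)$ for this class, with an estimate $|\zeta(t)|\le M_j\exp(-\lambda_jt)|\zeta(0)|$, where $M_j\ge1$. Choose its gain $\varepsilon_j$ so small that all its coefficients are at most one in magnitude.

Run these controllers in succession, the $j$th for a time $T_j\ge1$ with $M_j\exp(-\lambda_jT_j)\le1/(2M_{j+1})$. Solutions exist for all time because the closed loop is globally Lipschitz. A given plant belongs to class $j$ for all large $j$. For such $j$, the value of $|\zeta|$ throughout stage $j+1$ is at most half its value at the start of stage $j$. $\square$

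**Corollary III.7 (Finite Disturbance Gain).** In the setting of Theorem III.1(b), suppose also that $f$ and $h$ are globally Lipschitz in $w\in\mathbb R^{n_w}$. For each $\varepsilon\in(0,\varepsilon^\star)$ there is $\gamma_\varepsilon$ such that, for every $\bar w\in\mathcal W$ and every time-varying $w$,
$$\|e\|_{\mathscr L_r}\le\gamma_\varepsilon\big(|\zeta(0)|+\|w-\bar w\|_{\mathscr L_r}\big),\qquad r\in\{2,\infty\}.$$
Here $\zeta$ is measured from the equilibrium for $\bar w$.

*Proof.* Let $d_j$ be the integral of $|w-\bar w|$ over period $j$, and let $V_j$ be the value of $V$ at its start. By Grönwall's inequality, replacing $w$ by $\bar w$ changes the solution on that period by at most $cd_j$. Thus (11) and (13) give
$$V_{j+1}\le\tfrac12V_j+cd_j,\qquad|e(t)|\le c\big(V_j+d_j+|w(t)-\bar w|\big)$$
for $t$ in period $j$. Hölder's inequality and Young's convolution inequality give the claim. $\square$

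Unlike the performance bounds for the reduced dynamics in [4], this bound is not incremental.

## IV. Synthesis of the Periodic Gains

We now prove Theorem III.3. A scalar example shows the mechanism. Suppose that all slopes of $\varphi:\mathbb R\to\mathbb R$ lie in $[\sigma,L]$, or that all lie in $[-L,-\sigma]$. Consider the linear update
$$u^+=u-L^{-2}\big[\varphi(u+\varphi(u))-\varphi(u)\big].$$
It gives $\varphi(u^+)=(1-G_1G_2/L^2)\varphi(u)$ for two slopes $G_1,G_2$ of the same sign. The map has multiplied the error by its own slope, and the unknown sign has cancelled. We develop this effect into a calculus.

### A. Multiplication by the Plant

The routine first clears its registers. If $\varphi(u^0)=0$, then $u^0=\bar u$ and no later instruction changes anything.

Otherwise put $s_0=|\varphi(u^0)|/L$ and replace $\varphi$ by $v\mapsto\varphi(u^0+s_0v)/(s_0L)$. Once the coefficients in (I2) are divided by $L$, every instruction commutes with the substitution $u=u^0+s_0v$, $z=s_0\tilde z$. It therefore suffices to treat $u^0=0$ and the class
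$$\mathcal K=\{\varphi\in\mathcal F(1/\kappa,1):|\varphi(0)|=1\}.$$
In Sections IV-A and IV-B, $e=\varphi(0)$. The routine stores this unit vector in $p$ registers. Note that $1\le|\bar u|\le\kappa$. We must keep $|u|\le3\kappa$.

**Definition IV.1 (Multiplier).** A function $a:\mathcal K\to\mathbb R$ is a *multiplier of complexity $k$* if $|a|\le(2\kappa)^k$ and, for each $\delta\in(0,1]$, there is a routine with the following properties.

- It has at most $(2\kappa/\delta)^k$ instructions and uses at most $k$ auxiliary registers.
- For any $\varphi\in\mathcal K$, let it start at $u=0$, with $e$ stored and with any $g\in[-1,1]$ in a source register. Then it adds to a separate target register a number within $\delta$ of $a(\varphi)g$.
- It keeps $|u|\le3\kappa$, returns $u$ to $0$, and changes no registers other than the target and the auxiliary ones.

Sources with $|g|\le R$, where $R\ge1$, are handled by rescaling and using accuracy $\delta/R$. A matrix is called a multiplier if its entries are multipliers.

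**Lemma IV.2 (Calculus of Multipliers).** Fix $k$, and call a number *moderate* if its magnitude is at most $(2\kappa)^k$. Each of the following is a multiplier whose complexity is bounded in terms of $k,m,p$ only.

(a) The matrix $\int_{\mathbb R^{m\times p}}\chi(X)\,D\varphi(Xe)\,dX$, where $\chi$ is a fixed smooth function with moderate $C^2$ norm, supported in $|X|\le2\kappa+\frac12$.

(b) A moderate constant; a sum of a moderate number of multipliers of complexity $k$; a product of two multipliers of complexity $k$.

(c) The function $F(a)$, where $a$ is a multiplier of complexity $k$, and $F:\mathbb R\to\mathbb R$ has a moderate Lipschitz constant and a moderate value $F(0)$.

*Proof.* Below, $P\ge1$ denotes a power of $2\kappa$ whose exponent depends only on $k,m,p$.

(a) The map $X\mapsto Xe$ is a linear surjection. By Rademacher's theorem, $D\varphi(Xe)$ therefore exists for almost every $X$. Let $a$ be the $(i,j)$ entry of the integral, and define
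$$\Theta(t)=\int\chi(X)\,\varphi_i(Xe+tb_j)\,dX=\int\chi(X-tb_je^{\mathsf T})\,\varphi_i(Xe)\,dX.\tag{14}$$
The second equality uses $e^{\mathsf T}e=1$. The first expression and dominated convergence give $\Theta'(0)=a$. The second gives $|\Theta''(t)|\le P$ for $|t|\le1$, since $|\varphi(Xe)|\le1+|X|$. Hence, for $0<s\le1$ and $|g|\le1$,
$$\Big|\frac{\Theta(sg)-\Theta(0)}s-ag\Big|\le Ps.$$

Replace both values of $\Theta$ by Riemann sums of the first integral in (14), on the grid of mesh $s^2$. The integrands are $P$-Lipschitz and supported in $|X|\le3\kappa$. After enlarging $P$, each sum has error at most $Ps^2$, so the total error is at most $3Ps$. Take $s=\delta/(3P)$.

Each term is executed by moving $u$ from $0$ to $Xe+sgb_j$ or to $Xe$ with (I3), adding $\pm s^{2mp-1}\chi(X)\varphi_i(u)$ to the target with (I2), and moving back. All coefficients are independent of $\varphi$ and $g$. There are at most $Ps^{-2mp}$ terms. Intermediate positions correspond to setting some entries of $X$, or $g$, to zero. Thus $|u|\le|X|+s\le3\kappa$ throughout.

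(b) A constant needs one instruction (I1). For a sum, run the routines in turn, dividing $\delta$ among them and reusing the auxiliary registers. For a product $a_1a_2$ with $|a_1|,|a_2|\le P$, compute $a_1g$ to accuracy $\delta/(2P)$ in a cleared auxiliary register. Then multiply the result by $a_2$ to accuracy $\delta/2$.

(c) By rescaling, assume $|a|\le1$. The Bernstein polynomial of $F$ of degree $d$ on $[-1,1]$ has error at most $\operatorname{Lip}(F)/\sqrt d$. This is at most $\delta/2$ for some $d\le P/\delta^2$. Write the polynomial as $\sum_{j\le d}\alpha_jT_j$ in the Chebyshev basis. Each $|\alpha_j|$ is at most twice the maximum modulus of the polynomial on $[-1,1]$, so $|\alpha_j|\le P$.

Compute
$$g_0=g,\qquad g_1\approx ag,\qquad g_{j+1}\approx2ag_j-g_{j-1},$$
where forming $g_j$ introduces an error $\delta_j$ with $|\delta_j|\le\delta'$. Then
$$g_j-T_j(a)g=\sum_{i=1}^jU_{j-i}(a)\,\delta_i,$$
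where the Chebyshev polynomials of the second kind satisfy $|U_i|\le i+1$ on $[-1,1]$. The accumulated error is thus at most $d^2\delta'$.

Take $\delta'=\delta/(2Pd^3)$. By induction $|g_j|\le2$, so each multiplication has an admissible source. Adding $\alpha_jg_j$ to the target as $g_j$ is produced gives $F(a)g$ within $\delta$. Only three consecutive values $g_j$ need to be stored. $\square$

### B. Locating the Root

*Proof of Theorem III.3.* We construct a matrix multiplier $K$ with $|Ke-\bar u|\le\frac18$ on $\mathcal K$. Lemma IV.2 is applied to a depth that depends only on $(m,p)$, and all its data are bounded by $(2\kappa)^{c(m,p)}$. Every multiplier below therefore has complexity bounded in terms of $(m,p)$.

*Step #1 — Smoothing.* Put
$$\rho=\frac1{48\kappa},\qquad\mu=\frac{\rho}{4\kappa^2}.$$
Rescale a fixed bump function to obtain a smooth probability density $\chi_0$ on $\mathbb R^{m\times p}$ supported in $|W|\le\rho$. Define
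$$\psi(u)=\int\chi_0(W)\,\varphi(u+We)\,dW.$$
Then $|\psi-\varphi|\le\rho$, and
$$D\psi(Xe)=\int\chi_0(W-X)\,D\varphi(We)\,dW.\tag{15}$$
Taking $X=ue^{\mathsf T}$ shows that $\psi$ is smooth, with $|D^3\psi|\le c(m,p)\rho^{-2}$.

By (15) and Lemma IV.2(a),(b), the following are multipliers for $|X|\le2\kappa$:
$$G=D\psi(0),\qquad R_X=I_p+\Big(\int_0^1D\psi(tXe)\,dt\Big)X,\qquad e_l\,\partial_j\partial_{j'}\psi_i(Xe).\tag{16}$$
For the second, use the kernel $\int_0^1\chi_0(W-tX)\,dt$. For the third, differentiate (15) with respect to the entry $X_{jl}$. Since $R_Xe=e+\psi(Xe)-\psi(0)$,
$$|R_Xe-\varphi(Xe)|\le2\rho.\tag{17}$$

*Step #2 — Curvature Reveals the Direction of the Error.* Choose $r\in(0,\rho]$, with $1/r\le(2\kappa)^{c(m,p)}$, such that $D^2\psi$ varies by at most $\mu$ over distances at most $r$, for every $\varphi\in\mathcal K$. Let $\mathcal X$ be an $r$-net in the ball $|X|\le2\kappa$, with at most $(1+4\kappa/r)^{mp}$ elements. Approximating $ue^{\mathsf T}$ shows that the points $Xe$, $X\in\mathcal X$, form an $r$-net of the ball $|u|\le2\kappa$. Define
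$$q=\sum_{X\in\mathcal X}|D^2\psi(Xe)|^2,\qquad Q=q\,ee^{\mathsf T}.$$
Each entry of $Q$ is a sum of products of two multipliers of the third kind in (16). Hence $Q$ and $q=\operatorname{tr}Q$ are multipliers.

*Step #3 — Search When $q\ge\mu^2/2$.* Let $F$ equal $1$ on $(-\infty,9\rho^2]$, equal $0$ on $[16\rho^2,\infty)$, and be affine in between. On all of $\mathcal K$, define the multipliers
$$E=\frac{Q}{\max\{q,\mu^2/2\}},\qquad\omega_X=F\big(\operatorname{tr}(R_XER_X^{\mathsf T})\big),\qquad K_1=\frac{\sum_{X\in\mathcal X}\omega_XX}{\max\{1,\sum_{X\in\mathcal X}\omega_X\}}.$$

Suppose $q\ge\mu^2/2$. Then $E=ee^{\mathsf T}$ and $\omega_X=F(|R_Xe|^2)$. Some $X\in\mathcal X$ has $|Xe-\bar u|\le\rho$. For this $X$, (17) gives $|R_Xe|\le3\rho$, so $\omega_X=1$. Thus $K_1$ is a convex combination of the matrices $X$ with $\omega_X>0$.

Each of these has $|R_Xe|<4\rho$. Hence $|\varphi(Xe)|<6\rho$ by (17), and $|Xe-\bar u|<6\kappa\rho$ by (5). By convexity,
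$$|K_1e-\bar u|\le6\kappa\rho=\tfrac18\qquad\text{if }q\ge\mu^2/2.\tag{18}$$

*Step #4 — Davison's Gain When $q\le\mu^2$.* On all of $\mathcal K$, define the multiplier
$$K_0=-\frac{\operatorname{adj}(G^{\mathsf T}G)\,G^{\mathsf T}}{\max\{\det(G^{\mathsf T}G),(2\kappa)^{-2m}\}}.$$

Suppose $q\le\mu^2$. Then $|D^2\psi|\le2\mu$ on the ball $|u|\le2\kappa$. On this ball, Taylor's theorem gives $|\psi(u)-\psi(0)-Gu|\le4\kappa^2\mu=\rho$, and so
$$|\varphi(u)-e-Gu|\le3\rho.$$
Taking $u=\bar u$ gives $|e+G\bar u|\le3\rho$. For a unit vector $v$, the point $\bar u+v$ also lies in the ball. By (5),
$$|Gv|\ge|\varphi(\bar u+v)|-6\rho\ge\frac1\kappa-6\rho\ge\frac1{2\kappa}.$$
Thus $G$ is injective, $K_0=-G^\dagger$, and $G^\dagger$ has operator norm at most $2\kappa$. It follows that
$$|K_0e-\bar u|=|G^\dagger(e+G\bar u)|\le6\kappa\rho=\tfrac18\qquad\text{if }q\le\mu^2.\tag{19}$$

*Step #5 — Assembly.* Let $\beta$ be the function of $q$ that equals $0$ for $q\le\mu^2/2$, equals $1$ for $q\ge\mu^2$, and is affine in between. Then $K=(1-\beta)K_0+\beta K_1$ is a multiplier. By (18) and (19), $|Ke-\bar u|\le\frac18$ on $\mathcal K$.

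After storing $e$, the routine computes the $mp$ products $K_{jl}e_l$, each to accuracy $1/(8mp)$, and accumulates them in $m$ registers. It then adds these registers to $u$ and clears all registers. The result satisfies
$$|u^+-\bar u|\le\tfrac14\le\tfrac14|\bar u|.$$
The final move has length at most $\kappa+\frac14$, so $|u|\le3\kappa$ throughout. The bounds on the numbers of registers and instructions follow from the complexity of $K$. Undoing the normalization completes the proof. $\square$

### C. A Lower Bound on the Length of the Routine

The exponent in Theorem III.3 must grow with the number of inputs. This is caused by the size of the class $\mathcal F(\sigma,L)$, and applies to nonlinear procedures too.

**Proposition IV.3 (Number of Experiments).** Let $\kappa\ge2$. Suppose that a deterministic procedure achieves (8) for every $\varphi\in\mathcal F(\sigma,L)$ with at most $N$ evaluations of $\varphi$. Then $N\ge\frac34(\kappa/4)^m$.

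*Proof.* Take $L=1$ and $u^0=0$, and fix a unit vector $b\in\mathbb R^p$. Put $g(u)=\frac12+|u|/\kappa$ and, for $|v|\le\kappa/2$,
$$\varphi_v(u)=\min\{|u-v|,\,g(u)\}\,b.$$
Since $g(u)\ge|u-v|/\kappa$, the map $\varphi_v$ belongs to $\mathcal F(1/\kappa,1)$ and has root $v$. Since $g(u)\le1+|u-v|/2$, we have $\varphi_v(u)=g(u)b$ whenever $|u-v|\ge2$.

Answer the queries of the procedure, at most $N$ of them, with $g(u)b$. If $v$ is at distance at least $2$ from every query point, this run coincides with the run on $\varphi_v$. Then (8) forces $|v-u^+|\le\kappa/8$. The ball of radius $\kappa/2$ is therefore covered by $N$ balls of radius $2$ and one ball of radius $\kappa/8$. Comparing volumes gives $(\kappa/2)^m\le2^mN+(\kappa/8)^m$, which implies the claim. $\square$

## V. Conclusions

For globally Lipschitz, globally exponentially stable plants, global exponential regulation to an equilibrium by a finite-gain integral controller is possible exactly when the equilibrium input-to-error map satisfies a uniform error bound. As in Davison's LTI theory, a linear low-gain controller then suffices, provided that periodic coefficients are allowed. This controller needs no model of the map beyond two scalar bounds.

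Two questions remain open. The construction is not optimized for the convergence rate $\varepsilon^\star/N$ or for the disturbance gain, and it would be useful to find short routines for structured uncertainty such as the linear fractional models of [4]. Redundant actuators are covered here only through an allocation map. We do not know whether a DC gain of uniformly full row rank suffices for global regulation of the error by a linear periodic controller when no such map is given.
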